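\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\nor{\mathcal{N}}
\newcommand\cip{\mathrm{ip}^{\times}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}

\begin{document}

\title{Tight Approximability Bounds for the\\ Multithreshold Entropy Linear Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multithreshold Entropy Linear Classifier (MELC) of Czarnecki and Tabor projects two classes onto a line so as to maximize the Cauchy-Schwarz divergence of their kernel density estimates, with windows given by Silverman's rule. Its authors left open how to optimize this objective efficiently. We determine how well it can be optimized in polynomial time, in the worst case, when the dimension is part of the input and both classes have nonsingular covariance.

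Suppose that the optimum on $N$ points is at least $N^a$ for a fixed $a>0$. Up to logarithmic factors, one randomized algorithm finds a projection of divergence $N^{a/2-1}$ if $a<2/5$, of divergence $\log N$ if $2/5<a\le 56/45$, of divergence $N^{9a-56/5}$ if $56/45<a<7/5$, and of divergence $N^a$ if $a\ge 7/5$.

We construct datasets which show that none of these exponents can be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, the best exponent of an approximation ratio for one plus the divergence is exactly $56/45$.
\end{abstract}

\section{Introduction}

A multithreshold linear classifier computes $v^Tx$ and labels $x$ according to the interval in which this number falls. Czarnecki and Tabor~\cite{melc} proposed to choose $v$ by means of the {\em Cauchy-Schwarz divergence}
$$
D_{CS}(f,g)=\log\int f^2+\log\int g^2-2\log\int fg .
$$
Let $X_+,X_-\subset\mathbb{Q}^d$ be finite classes and let $N=|X_+|+|X_-|$. Throughout the paper we assume that both classes have nonsingular covariance matrices, so that the objective below is defined in every direction. For $v\neq0$ the projected classes have the kernel density estimates
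\begin{equation}\label{eq:window}
f_\pm=\frac1{|X_\pm|}\sum_{x\in X_\pm}\nor(v^Tx,h_\pm^2),
\qquad h_\pm=\gamma\,|X_\pm|^{-\beta}\sigma_\pm ,
\end{equation}
where $\sigma_\pm$ is the standard deviation of $v^TX_\pm$. MELC uses Silverman's rule~\cite{silverman}, that is $\beta=1/5$ and $\gamma=(4/3)^{1/5}$. We allow any fixed rational $\beta\in(0,1/2]$ and any fixed algebraic $\gamma>0$.

\medskip
\noindent{\bf Optimization problem.} {\em Given $X_+$ and $X_-$, maximize $D(v):=D_{CS}(f_+,f_-)$ over $v\neq0$. We denote the maximum by $D^*$.}
\medskip

In~\cite{melc} this problem is attacked by gradient ascent, and efficient optimization is named as an open issue. We ask a quantitative question: if $D^*\ge N^a$, how large a divergence can be found in polynomial time? Put $\lambda=1+2\beta$. The answer is given by the exponent $\omega(a)$ in the following table.

\begin{center}
\begin{tabular}{ll|ll}
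\hline
\multicolumn{2}{c|}{general window} & \multicolumn{2}{c}{Silverman's rule}\\
range of $a$ & $\omega(a)$ & range of $a$ & $\omega(a)$\\
\hline
$0<a<2\beta$ & $a/2-1$ & $0<a<2/5$ & $a/2-1$\\
$2\beta<a\le8\lambda/9$ & $0$ & $2/5<a\le56/45$ & $0$\\
$8\lambda/9<a<\lambda$ & $9a-8\lambda$ & $56/45<a<7/5$ & $9a-56/5$\\
$a\ge\lambda$ & $a$ & $a\ge7/5$ & $a$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{th:main}
Fix a rational $a>0$ with $a\ne2\beta$. The dimension $d$ is part of the input.
\begin{enumerate}
\item[(i)] There is a randomized polynomial-time algorithm, not depending on $a$, with the following property. If $N$ is large enough and $D^*\ge N^a$, then with probability at least $2/3$ it returns $v$ such that
$$
D(v)\ge cN^{\omega(a)}/\log^8N,\qquad\text{and also}\quad D(v)\ge c\log N\ \text{ if }a>2\beta .
$$
\item[(ii)] Let $2\beta<a<\lambda$ and $\varepsilon>0$. It is NP-hard to distinguish $D^*\ge N^a$ from $D^*\le N^{\omega(a)+\varepsilon}$. If $a<8\lambda/9$, the second alternative can be replaced by $D^*\le C\log N$.
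\item[(iii)] Let $a<2\beta$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes $D^*\ge N^a$ from $D^*\le N^{\omega(a)+\varepsilon}$.
\end{enumerate}
Parts (ii) and (iii) hold already for classes of equal size.
\end{theorem}

Here and below, $c$ and $C$ are positive constants which depend only on the fixed parameters and may change from line to line, and $N$ is assumed to be large.

Since $D(v)$ is easy to evaluate, parts (ii) and (iii) also limit what a search algorithm can find. For Silverman's rule, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we obtain the following picture.
\begin{itemize}
\item The exponent of the optimum can always be attained when $a\ge7/5$, and cannot always be attained when $a<7/5$.
\item On the whole range $2/5<a<56/45$ the best possible guarantee is $\Theta(\log N)$.
\item At $a=2/5$ the attainable exponent jumps from $-4/5$ to $0$.
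\item The best exponent of an approximation ratio for $1+D$ is $56/45$.
\end{itemize}

After discussing earlier work, we prove two estimates of the divergence, one for large values and one for small values. Section~\ref{sec:alg} analyzes the algorithm and Section~\ref{sec:hard} constructs the hard datasets. We finish with remarks on numerical precision and on the scope of the results.

\section{Related work}

MELC was introduced in~\cite{melc}, where its objective is related to the multithreshold margin for small fixed windows and to the difference of the class means for large ones. Jozefowicz and Czarnecki~\cite{fast} speed up the evaluation of the objective and of its gradient, and Czarnecki~\cite{cons} studies consistency. We know of no published approximation guarantee or hardness result for the maximization of $D$.

The closest problem with such results asks for a unit vector maximizing $\min_i|v^Tu_i|$, where $u_1,\dots,u_m$ are given. Karnin et al.~\cite{fhp} show, by a reduction from satisfiability, that it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Luo et al.~\cite{luo} prove that Gaussian rounding of a semidefinite relaxation approximates the squared objective within $O(m^2)$, and that this is tight for the relaxation. Our algorithm uses their relaxation and their rounding. Applied to the leading term of $D$, their bound gives the ratio $O(N^4)$. Our contribution on this side is the analysis. In MELC the same points determine both the constraints and the window, and this coupling lowers the exponent from $4$ to $56/45$. It also restricts reductions, because every point that encodes a constraint contributes to the window.

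The construction for $a<2\beta$ hides interleaved parallel layers in a noisy lattice distribution. Hidden layers of this kind go back to Ajtai and Dwork~\cite{ad}. They appear in learning theory in the work of Bubeck et al.~\cite{bubeck} and Bruna et al.~\cite{clwe}. We combine them with the parity encoding of Label Cover due to Arora et al.~\cite{abss}, and with a theorem of Dinur and Steurer~\cite{ds} which builds on~\cite{mr}. A hardness result in a similar spirit, for intersections of two halfspaces, is due to Khot and Saket~\cite{ks}.

\section{Cauchy-Schwarz divergence}

We write $\cip(v)=\int f_+f_-$ for the cross-information potential and $\|f\|_2$ for the $L^2$ norm. By the Cauchy-Schwarz inequality, $D\ge0$. We put
$$
V(v)=h_+^2+h_-^2,\qquad M(v)=\min_{x\in X_+,\,y\in X_-}|v^T(x-y)|,
$$
$$
R(v)=\frac{M(v)^2}{V(v)},\qquad \Lambda(v)=\log\frac{h_+^2+h_-^2}{2h_+h_-}\ge0 .
$$
Thus $V$ is a positive definite quadratic form and $M$ is the multithreshold margin. The functions $D$, $R$ and $\Lambda$ do not change when $v$ is rescaled. Let $R^*$ and $\Lambda^*$ be the maxima of $R$ and $\Lambda$.

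Let $m_\pm$ be the class means, and let $\bar p=p-m_\pm$ for $p\in X_\pm$. Define
$$
Q_\pm(v)=\sum_{p\in X_\pm}(v^T\bar p)^2,\qquad Q=Q_++Q_- .
$$
By \eqref{eq:window} we have $h_\pm^2=\gamma^2|X_\pm|^{-\lambda}Q_\pm$. Therefore
\begin{equation}\label{eq:Q}
Q\le\gamma^{-2}N^\lambda V,\qquad\text{and}\quad Q=\gamma^{-2}(N/2)^\lambda V\ \text{ if }|X_+|=|X_-| .
\end{equation}

\subsection{Large values}

The first estimate adapts Proposition 4.1 of~\cite{melc} to the full divergence and to unequal windows.

\begin{lemma}\label{le:large}
For every $v\ne0$,
$$
R(v)+\Lambda(v)-2\log N\le D(v)\le R(v)+\Lambda(v)+4\log N .
$$
\end{lemma}

\begin{proof}
We use $\int\nor(p,s^2)\nor(q,t^2)=\nor(0,s^2+t^2)(p-q)$. It gives
$$
\|f_\pm\|_2^2=\frac{A_\pm}{\sqrt{4\pi}\,h_\pm},\qquad \cip=\frac{B}{\sqrt{2\pi V}} .
$$
Here $A_\pm$ is an average, over ordered pairs of points of $X_\pm$, of numbers in $(0,1]$ which equal $1$ on the diagonal. Hence $1/N\le A_\pm\le1$. The number $B$ is the average of $\exp(-(v^T(x-y))^2/2V)$ over $X_+\times X_-$, so $N^{-2}e^{-R/2}\le B\le e^{-R/2}$. Finally, $D=\Lambda+\log(A_+A_-)-2\log B$.
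\end{proof}

\subsection{Small values}

Lemma~\ref{le:large} says nothing about values below $\log N$. For those we use the empirical characteristic functions
$$
\phi_\pm(t)=\frac1{|X_\pm|}\sum_{x\in X_\pm}e^{it\,v^Tx},
\qquad \hat f_\pm(t)=\phi_\pm(t)e^{-h_\pm^2t^2/2}.
$$
For $T>0$ we put
$$
Y_T(v)=\int_{T/2}^{T}\Big(\tfrac14|\phi_+|^2+\tfrac14|\phi_-|^2-\re\big(\phi_+\overline{\phi_-}\big)\Big)\,dt .
$$
Note that $|Y_T|\le T$. The windows do not appear in $Y_T$, which will let us estimate its mean for a random $v$.

\begin{lemma}\label{le:small}
There is $c_0\in(0,1]$ such that, whenever $D(v)\le c_0N^{-\beta}$ and $T^2V(v)\le1/10$,
$$
Y_T(v)\le6\pi\,D(v)\,\cip(v).
$$
\end{lemma}

\begin{proof}
By symmetry we may assume that $h_+\ge h_-$. Let $\kappa=\cip/\|f_-\|_2^2$, so that $\kappa f_-$ is the orthogonal projection of $f_+$ onto $f_-$. Then
\begin{equation}\label{eq:proj}
\|f_+-\kappa f_-\|_2^2=(1-e^{-D})\|f_+\|_2^2\le D\|f_+\|_2^2\le D/h_+ .
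\end{equation}

We first show that $|\kappa-1|\le1/20$. The density $f_\pm$ has variance $\sigma_\pm^2+h_\pm^2$, which is at most $\tau^2$ for $\tau=CN^\beta h_+$. Since $\cos s\ge1-s^2/2$, we have $0.99\le|\hat f_\pm(t)|\le1$ for $|t|\le1/(10\tau)$. If $|\kappa-1|>1/20$, then $|\hat f_+-\kappa\hat f_-|\ge0.03$ on this interval. Plancherel's formula then gives $\|f_+-\kappa f_-\|_2^2\ge c/\tau$, which contradicts \eqref{eq:proj} if $c_0$ is small enough.

It follows that $\|f_+\|_2^2=e^D\kappa\,\cip\le3\,\cip$. Moreover, for $|t|\le T$ we have $e^{-h_\pm^2t^2/2}\in[0.95,1]$. Hence $\hat f_+-\kappa\hat f_-=\alpha_+\phi_+-\alpha_-\phi_-$ with $|\alpha_\pm(t)-1|\le1/10$. The inequality $|x+y|^2\ge\frac12|x|^2-|y|^2$ gives
$$
|\hat f_+-\kappa\hat f_-|^2\ge\tfrac12|\phi_+-\phi_-|^2-\tfrac1{50}\big(|\phi_+|^2+|\phi_-|^2\big),
$$
and the right-hand side is at least the integrand of $Y_T$. By Plancherel's formula and \eqref{eq:proj}, $Y_T\le2\pi D\|f_+\|_2^2\le6\pi D\,\cip$.
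\end{proof}

\section{Theory: attainable divergence}\label{sec:alg}

\subsection{Preliminaries}

Assume for now that the classes are disjoint, which means that $R^*>0$. For a positive semidefinite matrix $Z$ we put $\|x\|_Z^2=x^TZx$, and we let $g\sim\nor(0,Z)$. Then $\E V(g)$ is linear in $Z$, so the following is a semidefinite program.

\medskip
\noindent{\bf Relaxation.}
$$
\begin{aligned}
&\underset{Z\succeq0}{\text{minimize}} && \E V(g)\\
&\text{subject to} && \|x-y\|_Z^2\ge1\quad\text{for }x\in X_+,\ y\in X_- .
\end{aligned}
$$

The matrix $vv^T/M(v)^2$ is feasible whenever $M(v)>0$, and its value is $1/R(v)$. We can therefore compute in polynomial time a feasible $Z$ with
\begin{equation}\label{eq:nu}
\nu:=\E V(g)\le2/R^* .
\end{equation}
We fix this $Z$. For $x\in X_+$ and $y\in X_-$, the variable $g^T(x-y)$ is normal with variance at least $1$, so its density is at most $1/2$. In particular
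\begin{equation}\label{eq:pair}
\Pr\big(|g^T(x-y)|\le\delta\big)\le\delta .
\end{equation}

\begin{lemma}\label{le:ip}
The event $\mathcal G=\{M(g)\ge N^{-5},\ V(g)\le16\nu\log N\}$ has probability at least $1-2N^{-3}$, and
$$
\E\big[\cip(g)\mathbf 1_{\mathcal G}\big]\le6\log N .
$$
\end{lemma}

\begin{proof}
By \eqref{eq:pair}, the first condition fails with probability at most $N^{-3}$. The variable $V(g)/\nu$ is a convex combination of squares of standard normal variables, so $\E e^{V(g)/4\nu}\le\sqrt2$. Hence the second condition fails with probability at most $\sqrt2N^{-4}$.

For every $V>0$ we have $\nor(0,V)(s)\le1/|s|$. Thus $\cip(g)$ is at most the average of $1/|g^T(x-y)|$ over $X_+\times X_-$. If a variable $s$ has density at most $1/2$, then $\E[|s|^{-1}\mathbf 1_{|s|\ge N^{-5}}]\le1+5\log N$.
\end{proof}

\subsection{Overlapping projections}

The next two propositions do not require the projection by $g$ to have a useful margin.

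\begin{proposition}\label{pr:one}
If $\nu\le c/\log^2N$ with $c$ small enough, then with probability at least $1/(8N)$
$$
D(g)\ge c\min\Big\{N^{-\beta},\ \frac1{\sqrt\nu\,N\log^{3/2}N}\Big\}.
$$
\end{proposition}

\begin{proof}
Let $T=(160\nu\log N)^{-1/2}$. Then $T^2V(g)\le1/10$ on $\mathcal G$, and the assumption on $\nu$ gives $e^{-T^2/8}\le1/(2N)$.

For any two points $p,q$ we have $\E e^{it\,g^T(p-q)}=e^{-t^2\|p-q\|_Z^2/2}>0$. Keeping only the diagonal terms, we get $\E|\phi_\pm(t)|^2\ge1/|X_\pm|$. By feasibility of $Z$,
$$
\E\,\phi_+(t)\overline{\phi_-(t)}\le e^{-t^2/2}\le\frac1{2N}\quad\text{for }t\ge T/2 .
$$
Since $1/|X_+|+1/|X_-|\ge4/N$, we obtain $\E Y_T(g)\ge T/(4N)$.

Put $\rho=T/(100N\log N)$. By Lemma~\ref{le:ip},
$$
\E\big[(Y_T(g)-\rho\,\cip(g))\mathbf 1_{\mathcal G}\big]\ge\frac T{4N}-\frac{2T}{N^3}-\frac{6T}{100N}\ge\frac T{8N}.
$$
The variable in brackets is at most $T$, so it is positive with probability at least $1/(8N)$. When it is positive, Lemma~\ref{le:small} shows that $D(g)>c_0N^{-\beta}$ or $D(g)\ge\rho/(6\pi)$.
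\end{proof}

\begin{proposition}\label{pr:two}
With probability at least $1/2$,
$$
D(g)\ge\log\frac{c}{\nu N^{2\beta}\log^3N}.
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{le:ip} and Markov's inequality, with probability at least $1/2$ the event $\mathcal G$ holds and $\cip(g)\le24\log N$. On $\mathcal G$ both densities have variance at most $\tau^2=CN^{2\beta}\nu\log N$. Each of them therefore has mass at least $3/4$ on an interval of length $4\tau$, which gives $\|f_\pm\|_2^2\ge9/(64\tau)$. We substitute these bounds into the definition of $D$.
\end{proof}

\subsection{Margins}

The exponent $9a-8\lambda$ has the following origin. Suppose that the sum of squares $Q$ is about $S$. Then only about $S$ points lie at a constant distance from their class means. Each of them has to miss the $\delta$-neighbourhood of the other class, and the bound on $Q$ limits the length of this neighbourhood to about $(\delta S)^{1/3}$, however many points the class has. So we expect the margin $\delta\approx S^{-4}$, and $R\approx N^\lambda S^{-9}$.

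\begin{proposition}\label{pr:three}
With probability at least $1/2$,
$$
R(g)\ge\frac{c}{\nu\,(1+\nu N^\lambda)^8\log^8N}.
$$
\end{proposition}

\begin{proof}
Let $S=1+\sum_p\|\bar p\|_Z^2=1+\E Q(g)$. By \eqref{eq:Q}, $S\le C(1+\nu N^\lambda)$. Put $\theta=1/(200\sqrt{\log N})$. Call a point $p$ {\em far} if $\|\bar p\|_Z>\theta$, and {\em near} otherwise. There are at most $F:=S/\theta^2$ far points. Let $\delta=10^{-9}F^{-4}$. We say that $x\in X_+$ and $y\in X_-$ {\em collide} if $|g^T(x-y)|\le\delta$. We bound the probability of a collision in three cases.

\smallskip\noindent{\em Both points are near.}
If such a pair exists, the identity $x-y=m_+-m_-+\bar x-\bar y$ gives $\|m_+-m_-\|_Z\ge1/2$. Hence $|g^T(m_+-m_-)|\le1/20$ has probability at most $1/10$. For a near point $p$, the Gaussian tail bound gives $\Pr(|g^T\bar p|>1/60)\le2N^{-5}$. If none of these events occurs, every near pair has $|g^T(x-y)|\ge1/60>\delta$. This case contributes at most $1/10+2N^{-4}$.

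\smallskip\noindent{\em Both points are far.}
By \eqref{eq:pair}, this case contributes at most $F^2\delta\le10^{-9}$.

\smallskip\noindent{\em Exactly one point is far.}
Fix a far point, say $x\in X_+$, and suppose that $X_-$ contains a near point. Then $u=x-m_-$ satisfies $\|u\|_Z\ge1/2$, so $t=g^Tu$ has density at most $1$. For each near $y\in X_-$, Gaussian regression on $t$ gives
$$
g^T\bar y=b_yt+r_y,\qquad |b_y|\le\frac{\|\bar y\|_Z}{\|u\|_Z}\le\frac12,\qquad \E r_y^2\le\|\bar y\|_Z^2,
$$
where the whole family $(r_y)$ is independent of $t$. The points $x$ and $y$ collide exactly when $|(1-b_y)t-r_y|\le\delta$.

Put $\rho=(\delta S)^{1/3}\ge\delta$ and condition on $(r_y)$. A collision with any $y$ for which $|r_y|\le\rho$ forces $|t|\le4\rho$. Each remaining $y$ excludes an interval of values of $t$ of length at most $4\delta$, and the expected number of such $y$ is at most $S/\rho^2$. So $x$ collides with a near point with probability at most
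$$
8\rho+4\delta S/\rho^2=12\rho .
$$
We sum over the far points of both classes and use $S\le F$. This case contributes at most $12F(\delta F)^{1/3}=0.012$.

\smallskip
Finally, $\Pr(V(g)>10\nu)\le1/10$. Thus with probability at least $1/2$ we have $R(g)\ge\delta^2/(10\nu)$. Since $F=40000\,S\log N$, this is the assertion.
\end{proof}

\subsection{The algorithm}

The value $\Lambda(v)$ is an increasing function of $|\log(h_+^2/h_-^2)|$. It is therefore maximized by one of the two extreme generalized eigenvectors of the pair of class covariance matrices. The algorithm is as follows.

\medskip
\begin{tabular}{l}
STEP 1: compute a maximizer $v_\Lambda$ of $\Lambda$,\\
STEP 2: if the classes are disjoint, compute $Z$ and draw $N^2$ copies of $g$,\\
STEP 3: among these vectors, return the one with the largest $D$.
\end{tabular}
\medskip

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $D^*\ge N^a$. By Lemma~\ref{le:large}, $\Lambda^*\ge N^a/3$ or $R^*\ge N^a/3$. In the first case $D(v_\Lambda)\ge N^a/4$, which suffices.

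In the second case $\nu\le6N^{-a}$ by \eqref{eq:nu}. With probability at least $1-3e^{-N/8}$, each of the three propositions is realized by one of the independent samples.
\begin{itemize}
\item If $a<2\beta$, then $a/2-1<\beta-1\le-\beta$. Proposition~\ref{pr:one} gives $D\ge cN^{a/2-1}/\log^{3/2}N$.
\item If $a>2\beta$, Proposition~\ref{pr:two} gives $D\ge(a-2\beta-o(1))\log N$.
\item If $a>8\lambda/9$, Proposition~\ref{pr:three} gives $R\ge cN^{\min(a,\,9a-8\lambda)}/\log^8N$. The exponent is positive, so Lemma~\ref{le:large} gives a bound of the same form for $D$.\qedhere
\end{itemize}
\end{proof}

\section{Theory: hard datasets}\label{sec:hard}

Both reductions start from an instance of size $n$, which we may assume to be large. They produce two classes of $N/2$ points each, where $N=2n^k$ and $k$ is a sufficiently large constant depending on $a$, $\varepsilon$ and $\beta$.

\subsection{Large divergence}

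We build a dataset on which the count behind Proposition~\ref{pr:three} is tight. The positive class contains coarse grids of about $S$ points each, which encode a formula. The negative class contains one shared set of about $S^3$ points on a line, which fills the gaps of the coarse grids and has a sum of squares of only $O(S)$. A projection can shrink this line, so the grids are built at several scales.

Consider a 3-CNF formula with $n$ variables and at most $n$ clauses, each on three distinct variables. Satisfiability of such formulas is NP-hard, since unused variables can be added. We work in $\R^{n+1}$ with the basis $e_0,\dots,e_n$. To a clause $\mathcal C$ we assign the vector
$$
u_{\mathcal C}=2\Big(e_0+\sum_{i\in\mathcal C}\pm e_i\Big),
$$
with the minus sign for negated variables. Let $S\le N^{1/4}$ be a power of two. For $q\in\{1,2,4,\dots,S\}$ we define, with $j$ ranging over integers,
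$$
A_q=\Big\{\frac j{4q^4}:0\le j\le q^3\Big\},\qquad
B_q=\Big\{\Big(\frac qS\Big)^4\frac j{64q}:0\le j\le64q\Big\}.
$$
Let $A=\bigcup_qA_q\subset[0,1/4]$ and $B=\bigcup_qB_q\subset[0,1]$. Summing geometric series, we get
\begin{equation}\label{eq:count}
|A|\le1+2S^3,\qquad |B|\le1+128S,\qquad \sum_{\alpha\in A}\alpha^2\le\sum_q\frac{q^3}{16q^2}\le\frac S8 .
\end{equation}

The class $X_+$ consists of
\begin{itemize}
\item the {\em variable points} $e_i+\frac j{4S}e_0$, for $1\le i\le n$ and $|j|\le2S$,
\item the {\em clause points} $e_0+s\,u_{\mathcal C}$, for all clauses $\mathcal C$ and all $s\in B$,
\item the {\em padding points} $(1+j/N^2)e_0$, for $j=1,2,\dots$, until $|X_+|=N/2$.
\end{itemize}
There are $O(nS)$ points of the first two kinds, so there are at least $N/4$ padding points. The class $X_-$ consists of the points $-\alpha e_0$ for $\alpha\in A$, the points $e_i/N$ for $1\le i\le n$, and the points $(j/N^2)e_0$ for $j=1,2,\dots$, until $|X_-|=N/2$. Both classes have nonsingular covariance.

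\begin{lemma}\label{le:sat}
If the formula is satisfiable, then $R^*\ge cN^\lambda/(nS)$.
\end{lemma}

\begin{proof}
Let $v_0=1$, and let $v_i=\pm1$ encode a satisfying assignment. Then $v^Tu_{\mathcal C}\in[0,8]$ for every clause. Hence $1/2\le|v^Tx|\le9$ on $X_+$ and $|v^Ty|\le1/4$ on $X_-$, so $M(v)\ge1/4$. By \eqref{eq:count},
$$
Q(v)\le\sum_{x\in X_+}(v^Tx-1)^2+\sum_{y\in X_-}(v^Ty)^2\le CnS .
$$
The assertion follows from \eqref{eq:Q}.
\end{proof}

\begin{lemma}\label{le:unsat}
If the formula is not satisfiable and $\|v\|_\infty=1$, then $M(v)\le2S^{-4}$.
\end{lemma}

\begin{proof}
We may assume that $v_0\ge0$. Since $e_0\in X_+$ and $0\in X_-$, we may further assume that $v_0>S^{-4}$.

Suppose first that $|v_i|\le v_0/2$ for some $i\ge1$. Let $b$ be the largest multiple of $1/(4S)$ not exceeding $-v_i/v_0$. Then $e_i+be_0$ is a variable point, and $-v_i/v_0-b\in[0,1/(4S)]$. Some $\alpha\in A_S$ lies within $1/(4S^4)$ of this number. Consequently $M(v)\le|v_i+bv_0+\alpha v_0|\le S^{-4}$.

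Otherwise $|v_i|>v_0/2$ for all $i\ge1$. The assignment given by the signs of the $v_i$ violates some clause $\mathcal C$. For this clause,
$$
w:=-v^Tu_{\mathcal C}=2\Big(\sum_{i\in\mathcal C}|v_i|-v_0\Big)\in(v_0,6] .
$$
Thus $s_*=v_0/w$ lies in $(S^{-4}/6,1)$, and there is $q\in\{1,2,4,\dots,S\}$ with
$$
\tfrac1{16}(q/S)^4<s_*\le(q/S)^4 .
$$
Let $s$ be the smallest element of $B_q$ with $s\ge s_*$. The step of $B_q$ is at most $s_*/(4q)$, so $s/s_*-1\in[0,1/(4q)]$. Choose $\alpha\in A_q$ within $1/(4q^4)$ of this number. Since $v_0=s_*w\le6(q/S)^4$,
$$
M(v)\le|v^T(e_0+su_{\mathcal C}+\alpha e_0)|=v_0\Big|1+\alpha-\frac s{s_*}\Big|\le\frac{6(q/S)^4}{4q^4}\le2S^{-4}.\qedhere
$$
\end{proof}

A small margin bounds the divergence only if the windows do not collapse. The next lemma shows that they do not.

\begin{lemma}\label{le:windows}
If $\|v\|_\infty=1$, then $Q_+(v)\ge cS$ and $\Lambda(v)\le C\log N$.
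\end{lemma}

\begin{proof}
Suppose that $|v_0|\ge1/4$. The variable points with $i=1$ project onto an arithmetic progression with $4S+1$ terms and length at least $1/4$. Their squared distances from any number sum to at least $cS$.

Suppose that $|v_0|<1/4$. Then $|v_i|=1$ for some $i\ge1$. The corresponding $4S+1$ variable points have projections of modulus at least $7/8$, while the padding points have projections of modulus at most $1/2$. One of these two groups lies entirely at distance at least $3/16$ from $v^Tm_+$. Each group has at least $S$ points, so again $Q_+(v)\ge cS$.

The class $X_-$ contains $0$, $-e_0/4$ and all $e_i/N$. Two of its projections are therefore at least $1/N$ apart, and $Q_-(v)\ge1/(2N^2)$. All projections are bounded, so $Q_\pm(v)\le CN$. Since $h_+^2/h_-^2=Q_+/Q_-$, the bound on $\Lambda$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
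We have $\lambda\le2$, so $\lambda-1/4<8\lambda/9$. The assertion for $a=\lambda-1/4$ thus implies the assertion for smaller $a$, and we may assume that $a\ge\lambda-1/4$. Let $S$ be the largest power of two not exceeding $N^{\lambda-a}/n^2$. For large $k$ we have $1\le S\le N^{1/4}$.

If the formula is satisfiable, Lemmas~\ref{le:large} and~\ref{le:sat} give $D^*\ge cnN^a-2\log N\ge N^a$. If it is not, then \eqref{eq:Q} and Lemmas~\ref{le:large}, \ref{le:unsat} and~\ref{le:windows} give
$$
D^*\le CN^\lambda S^{-9}+C\log N\le Cn^{18}N^{9a-8\lambda}+C\log N .
$$
For large $k$ this is at most $N^{\omega(a)+\varepsilon}$. If $a<8\lambda/9$, then for large $k$ it is at most $C\log N$.
\end{proof}

\begin{corollary}
For large $N$, with probability at least $2/3$ the algorithm of Section~\ref{sec:alg} returns $v$ such that
$$
1+D^*\le CN^{8\lambda/9}(\log N)^9\,\big(1+D(v)\big).
$$
For every $\varepsilon>0$ it is NP-hard to approximate $1+D^*$ within $N^{8\lambda/9-\varepsilon}$. For Silverman's rule, $8\lambda/9=56/45$.
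\end{corollary}

\begin{proof}
By Lemma~\ref{le:large}, $D^*\le R^*+D(v_\Lambda)+6\log N$. This suffices if $R^*\le N^{8\lambda/9}$. Otherwise $\nu N^\lambda\le2N^{\lambda/9}$. By Proposition~\ref{pr:three} and Lemma~\ref{le:large}, with high probability some sample $g$ then satisfies
$$
R^*\le CN^{8\lambda/9}(\log N)^8\big(D(g)+2\log N\big).
$$
For hardness, apply Theorem~\ref{th:main}(ii) with $a$ slightly below $8\lambda/9$.
\end{proof}

\subsection{Small divergence}

For $a<2\beta$ a single collision is not enough, since every projection of a negative instance must give two almost equal densities. We start from a problem with a gap.

A {\em Label Cover} instance is a bipartite graph in which each edge $e=(p,q)$ carries a map $\pi_e$ from the labels of $p$ to the labels of $q$. Its value is the largest fraction of edges whose maps are respected by a labelling of the vertices.

\begin{theorem}[Dinur and Steurer~\cite{ds}]\label{th:ds}
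For every constant $r>0$ it is NP-hard to decide whether a Label Cover instance of size $n_0$, with alphabet size at most $n_0$, has value $1$ or value at most $(\log n_0)^{-r}$.
\end{theorem}

Let $b_1,\dots,b_m\in\{0,1\}^n$ with $m\le n$, and let $\mu_1,\dots,\mu_n\in[1/n,2]$ be rational weights. We call $z\in\Z^n$ {\em admissible} if $z_1$ is odd and all $b_i^Tz$ are even. We write $\|z\|_\mu^2=\sum_j\mu_jz_j^2$. The following lemma is the reduction of Arora et al.~\cite{abss}, in the form that we need.

\begin{lemma}\label{le:parity}
It is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(Y)] some admissible $z\in\{0,1\}^n$ has $\|z\|_\mu^2\le2$,
\item[(N)] every admissible $z\in\Z^n$ has $\|z\|_\mu^2\ge\log^3n$.
\end{itemize}
\end{lemma}

\begin{proof}
We apply Theorem~\ref{th:ds} with $r=4$. Besides $z_1$, we introduce a coordinate $z_{p,l}$ for each vertex $p$ and each label $l$. For every right vertex $q$, every edge $e=(p,q)$ and every label $l$ of $q$, we require that
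$$
z_1+\sum_{l'}z_{q,l'}\qquad\text{and}\qquad z_{q,l}+\sum_{l':\,\pi_e(l')=l}z_{p,l'}
$$
be even. We add unused coordinates so that $m\le n$. Every coordinate gets the weight $1/n$. For a left vertex $p$, we increase the weight of each $z_{p,l}$ by the fraction of edges incident to $p$.

The indicator vector of a perfect labelling, with $z_1=1$, satisfies (Y). Conversely, let $z$ be admissible, and let $L_p$ be the set of labels $l$ for which $z_{p,l}$ is odd. For a right vertex $q$ the set $L_q$ is nonempty, and we choose any label from it. For each edge $(p,q)$, this label has a preimage in $L_p$. A uniformly random label from $L_p$ therefore satisfies the edge with probability at least $1/|L_p|$. If the value is at most $(\log n_0)^{-4}$, then averaging over the edges gives
$$
\|z\|_\mu^2\ge\E_e|L_p|\ge\big(\E_e|L_p|^{-1}\big)^{-1}\ge\log^4n_0\ge\log^3n ,
$$
because $n$ is polynomial in $n_0$.
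\end{proof}

We now construct the dataset. Let $K=n^3$, and let $u_1,\dots,u_{n+m}$ be the vectors $2e_1,\dots,2e_n,b_1,\dots,b_m$. Consider the random vector
$$
W=\xi_0e_1+\sum_{i=1}^{n+m}\xi_iu_i+G\in\R^n ,
$$
built from the following independent variables.
\begin{itemize}
\item For $i\ge1$, the integer $\xi_i$ is half the sum of $2K$ random signs.
\item Let $\xi$ be half the sum of $2K+1$ random signs. Then $\xi_0$ is whichever of $\xi$ and $-\xi$ lies in $\frac12+2\Z$.
\item The coordinate $G_j$ is $1/N$ times the sum of $k_j$ random signs, where $k_j$ is an integer between $\mu_jN^2/(512\log N)$ and $\mu_jN^2/(256\log N)$.
\end{itemize}
Let $L$ be an even integer within a factor of two of $N^{1/2+\beta-a/2}/n$. The class $X_+$ consists of $N/2-2n$ independent copies of $W$ and of the $2n$ points $\frac12e_1\pm Le_j$. We put
$$
X_-=-X_+ .
$$
The $2n$ additional points make the covariances nonsingular, and they set the width of the window.

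The vector $W$ takes any given value with probability at most $2^{-n}$. Hoeffding's inequality gives $\Pr(|G_j|>1/4)\le2N^{-4}$. So with probability $1-o(1)$ the points of $X_+$ are distinct, and every copy of $W$ has Euclidean norm at most $n^5$. We call this event $\mathcal B$.

On $\mathcal B$, for a unit vector $v$, both projected classes have the same variance, equal to $4L^2/N+O(n^{10})$. The first term is of order $N^{2\beta-a}/n^2$. It dominates for large $k$, because $a<2\beta$. Hence the common window $h=h_+=h_-$ satisfies
\begin{equation}\label{eq:h}
cN^{-a/2}/n\le h\le CN^{-a/2}/n\qquad\text{for all unit }v .
\end{equation}

\begin{lemma}\label{le:yes}
In case (Y), $D^*\ge N^a$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Take $z$ from (Y). Then $z^TW\in\frac12+2\Z+z^TG$. The variable $Nz^TG$ is a sum of at most $N^2/(128\log N)$ random signs, so $\Pr(|z^TG|>1/4)\le2N^{-4}$. The additional points project into $\frac12+2\Z$. Thus with probability $1-o(1)$,
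$$
z^TX_+\subset[\tfrac14,\tfrac34]+2\Z,\qquad z^TX_-\subset[\tfrac54,\tfrac74]+2\Z ,
$$
and $M(z)\ge1/2$. Since $\|z\|^2\le n$, estimate \eqref{eq:h} gives $V(z)\le CN^{-a}/n$. By Lemma~\ref{le:large}, $D(z)\ge cnN^a-2\log N\ge N^a$.
\end{proof}

In case (N), no frequency that matters can distinguish $W$ from $-W$.

\begin{lemma}\label{le:char}
In case (N), $|\E\sin(w^TW)|\le1/N$ whenever $\|w\|\le N$.
\end{lemma}

\begin{proof}
The law of $\xi_0$ has density $1+\sin\pi\xi$ with respect to the law of $\xi$. Since $\xi$ is symmetric,
$$
\E\sin t\xi_0=\E[\sin\pi\xi\,\sin t\xi]
=\tfrac12\Big(\cos^{2K+1}\tfrac{t-\pi}2-\cos^{2K+1}\tfrac{t+\pi}2\Big)=\sin^{2K+1}\tfrac t2 .
$$
The other summands of $W$ are symmetric. Therefore
$$
\E\sin(w^TW)=\sin^{2K+1}\frac{w_1}2\ \prod_{i=1}^{n+m}\cos^{2K}\frac{w^Tu_i}2\ \prod_{j=1}^n\cos^{k_j}\frac{w_j}N .
$$
We write $w=\pi y$, and we use $0\le\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$.

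Suppose that $y_1$ is farther than $1/n$ from the odd integers, or that some $y^Tu_i$ is farther than $1/n$ from the even integers. Then one of the factors has modulus at most $\cos^{2K}(\pi/2n)\le e^{-n}\le1/N$.

Otherwise, the conditions for $u_j=2e_j$ give $z\in\Z^n$ with $\|y-z\|_\infty\le1/(2n)$. The integer $z_1$ is within $3/(2n)$ of an odd integer, and each integer $b_i^Tz$ is within $1/2+1/n$ of an even integer. So $z$ is admissible. Since $|w_j|\ge|z_j|$ for all $j$, case (N) gives $\|w\|_\mu^2\ge\log^3n$. As $|w_j|\le N$, the last product is at most
$$
\exp\Big(-\frac{\|w\|_\mu^2}{1024\log N}\Big)\le\exp\Big(-\frac{\log^3n}{1024\log N}\Big)\le\frac1N ,
$$
where we used $\log N=O(\log n)$.
\end{proof}

\begin{lemma}\label{le:no}
In case (N), $D^*\le Cn^8N^{a/2-1}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\phi(w)=\frac2N\sum_{x\in X_+}e^{iw^Tx}$. Take a net of mesh $1/(Nn^5)$ in the ball $\|w\|\le N$, with $\exp(O(n\log N))$ elements. We apply Lemma~\ref{le:char}, Hoeffding's inequality and the union bound. With probability $1-o(1)$, at every point of the net the average of $\sin(w^TW)$ over the sampled copies has modulus at most $C\sqrt{n\log N/N}$. On $\mathcal B$ this average is an $n^5$-Lipschitz function of $w$. The additional points contribute at most $4n/N$ to $\phi$. So with probability $1-o(1)$, the event $\mathcal B$ holds and
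\begin{equation}\label{eq:im}
|\im\phi(w)|\le n/\sqrt N\qquad\text{for all }\|w\|\le N .
\end{equation}

Assume this, fix any unit vector $v$, and put
$$
I=\int\big(\im\phi(tv)\big)^2e^{-h^2t^2}dt,\qquad J=\int|\phi(tv)|^2e^{-h^2t^2}dt .
$$
Since $X_-=-X_+$, we have $\hat f_-=\overline{\hat f_+}$. Plancherel's formula gives $2\pi\|f_\pm\|_2^2=J$ and $2\pi\,\cip=J-2I$. Consequently
$$
D(v)=-2\log(1-2I/J).
$$
By \eqref{eq:h} and $a<1$ we have $h^2N^2\ge cN/n^2$. Splitting the integral at $|t|=N$ and using \eqref{eq:im}, we get
$$
I\le\frac{\sqrt\pi}h\Big(\frac{n^2}N+e^{-h^2N^2}\Big)\le Cn^3N^{a/2-1}.
$$
For $|t|\le n^{-5}$, all but $2n$ points of $X_+$ satisfy $|tv^Tx|\le1$. Hence $\re\phi(tv)\ge1/2$ for these $t$, and $J\ge cn^{-5}$. Therefore $I/J\le Cn^8N^{a/2-1}$. For large $k$ this tends to zero, so $D(v)\le8I/J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
The dataset is rational and is generated in polynomial time from fair coins. For large $k$ we have $Cn^8\le N^\varepsilon$. By Lemmas~\ref{le:yes} and~\ref{le:no}, an algorithm distinguishing $D^*\ge N^a$ from $D^*\le N^{a/2-1+\varepsilon}$ would distinguish (Y) from (N) with bounded error. By Lemma~\ref{le:parity}, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
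\end{proof}

\section{Practical considerations}

\subsection*{Numerical precision}

Let $\ell$ be the bit length of the input. The eigenvalues of the class covariances lie between $2^{-\mathrm{poly}(\ell)}$ and $2^{\mathrm{poly}(\ell)}$. For disjoint classes, a multiple of the identity of size $2^{\mathrm{poly}(\ell)}$ is strictly feasible for the relaxation. The corresponding sublevel set has diameter at most $2^{\mathrm{poly}(\ell)}$, and the optimal value is at least $2^{-\mathrm{poly}(\ell)}$. The ellipsoid method~\cite{gls} therefore gives \eqref{eq:nu} in polynomial time.

The formulas in the proof of Lemma~\ref{le:large} show that $D$ is $2^{\mathrm{poly}(\ell)}$-Lipschitz on the unit sphere. Computing the eigenvectors, the normalized samples and the values of $D$ with polynomially many bits thus costs an additive error of at most $N^{-2}$. This affects none of our guarantees.

\subsection*{Scope of the lower bounds}

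Parts (ii) and (iii) of Theorem~\ref{th:main} apply to every polynomial-time method. This includes polynomially many steps of gradient ascent, started from random vectors or from SVM and perceptron solutions as in~\cite{melc}. They are worst-case statements. The hard datasets have dimension equal to a small power of $N$, and they use the sensitivity of the standard deviation to a few distant points. We prove no lower bound for fixed dimension or for windows based on a robust measure of scale.

\section{Conclusions}

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the exponent of the divergence that can be guaranteed in polynomial time when the MELC optimum is at least $N^a$. The result covers every fixed rational $a>0$ except the jump point, which is $a=2/5$ for Silverman's rule. One semidefinite program and one eigenvalue problem suffice to attain this exponent in all four regimes. The behaviour at the jump and the exact lower-order factors outside the logarithmic regime remain open.

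\end{document}
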